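\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\supt}{^{(\tau)}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\obj}{\mathrm{OBJ}}

\title{A Short Proof of Incentive Compatibility for\\ Ridesharing with Driver Location Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Preference-Attentive Ridesharing Mechanism of Rheingans-Yoo, Kominers, Ma and Parkes in their stationary continuum model, where a driver starts at a location drawn from the steady state of her reported type. Their main theorem says that truthful reporting and uninterrupted service form an ex post Nash equilibrium. We give a short proof that is valid for every discount factor in $(0,1)$. The linear system defining the mechanism's penalties supplies a potential function that bounds all deviations at once, so we need neither a classification of best responses nor an ergodic theorem. We also recover first-best revenue with zero penalties, again for every discount factor, under unlimited supply and, for a suitable optimal plan, under symmetric demand with uniform rider values.
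\end{abstract}

\section{Introduction}\label{sec:intro}

A driver who likes working in one part of a city will accept lower pay for trips that start there. A ridesharing platform can use this to reduce its costs, but it has to rely on the driver to say which part she likes. It also has to persuade her to follow its dispatches, since she can always stop serving and drive somewhere else.

\citet{RKMP} designed the \emph{Preference-Attentive Ridesharing Mechanism} (PARM) to solve both problems. PARM pays a driver less at the location she names, and on average sends her there at least as often as anywhere else. If she drives off to another location, PARM takes that location as her new report, and it may fine her the first time this happens. Their main theorem (Theorem~2 of their paper) states that it is an ex post Nash equilibrium to report truthfully and always provide service.

The difficulty is that deviations can be combined. A driver can misreport, serve for a while, change her report at a moment that depends on her history, and then keep changing it without further fines. The original proof narrows these possibilities in stages. It first treats drivers who always serve, using long-run visit frequencies. It then classifies best responses by a three-step argument that invokes the ergodic theorem. Finally it checks that the penalty deters the one remaining deviation. The first two stages let the discount factor tend to $1$.

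In this paper, we replace these stages with a single inequality. The penalty is defined by a linear system for the value of one particular deviation. Averaging that system over the steady state reveals one more equation, and with it the solution of the system bounds the value of \emph{every} strategy.

In Section~\ref{sec:model}, we recall the model, in which the benefit of a preferred location is smaller than the per-period outside option and a driver reports before learning where she starts. In Section~\ref{sec:ic}, we prove the main theorem for every discount factor in $(0,1)$, with the original penalties and against all history-dependent strategies. The whole proof is Lemma~\ref{lem:key} and the check that follows it, and it uses no outside result. In Section~\ref{sec:fb}, we recover the two companion theorems on first-best revenue without penalties, one for unlimited supply and one for symmetric demand with uniform rider values. Their proofs, which the main theorem does not need, are in Appendix~\ref{app:proofs}.

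\subsection{Related Work}

The model, the mechanism, and the three theorems below are due to \citet{RKMP}, who take the discount factor to be close to $1$. Theirs is the only earlier proof of the main theorem that we know of. Their model extends the spatial pricing model of \citet{BCS}. The exchange arguments on optimal flows in Appendix~\ref{app:proofs} are also adapted from \citet{RKMP}. Our contributions are the argument of Section~\ref{sec:ic} and the formula for the penalties in Section~\ref{sec:fb}.

Bounding the value of all strategies by a function that satisfies Bellman's inequalities is a standard method of dynamic programming \citep{Blackwell,Puterman}, and the minimum principle in Lemma~\ref{lem:key} is the usual one for Markov chains. Several papers study drivers' incentives to follow dispatches when there are no private location preferences. \citet{MFP} use competitive equilibrium prices to make compliance subgame perfect, \citet{CFT} relate drivers' values to the dual variables of a flow problem, and \citet{ZCZZ} characterize fair, subgame-perfect payments by potential functions. Our observation is that, for PARM, a potential can be read off the definition of the penalties.

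\section{Model}\label{sec:model}

We follow \citet{RKMP}. Time is discrete and infinite, the set of locations is $L=\{1,\dots,n\}$, and every trip lasts one period. At price $p_{ij}$, the mass of riders who want to travel from $i$ to $j$ in each period is $\theta_i\alpha_{ij}(1-F(p_{ij}))$. Here $\theta_i$ is the mass of potential riders at $i$, $\alpha_{ij}$ is the share bound for $j$, and $F$ is the distribution function of their values.

A driver's \emph{type} is her privately known preferred location, and the supply of type $\tau$ is $s\supt\in[0,\infty]$. She enjoys utility $I\geq0$ in each period that she begins at her preferred location, and she discounts by $\delta\in(0,1)$. A driver who does not join the platform, or is not admitted, receives an outside option $w$. As in the original model, we assume
\[
 I<W,\qquad\text{where } W\triangleq(1-\delta)w.
\]
In each period a driver on the platform either \emph{serves} or \emph{declines}. If she serves, she is paid and dispatched, with or without a rider, to a destination that she does not see beforehand. If she declines, she is not paid and moves to a location of her choice.

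\subsection{Steady-State Equilibrium}

Let $x_i\supt$ be the mass of drivers at $i$ whom the platform treats as type $\tau$. Of these, $f_{ij}\supt$ carry a rider to $j$ and $y_{ij}\supt$ travel to $j$ empty. Write $z\triangleq f+y$ and $x\supt\triangleq\sum_i x_i\supt$. A \emph{plan} is a nonnegative tuple $(p,f,x,y)$ such that, for all $i,j,\tau$,
\begin{equation}\label{eq:plan}
 x_i\supt=\sum_h z_{ih}\supt=\sum_h z_{hi}\supt,\qquad
 \sum_\sigma f_{ij}^{(\sigma)}=\theta_i\alpha_{ij}(1-F(p_{ij})),\qquad
 x\supt\leq s\supt .
\end{equation}
A serving driver who is treated as type $\tau$ follows a Markov chain on $S_\tau\triangleq\{i:x_i\supt>0\}$. Its transition matrix and steady-state distribution are
\[
 Q_{ij}\supt\triangleq z_{ij}\supt/x_i\supt,\qquad \mu_i\supt\triangleq x_i\supt/x\supt .
\]
By \eqref{eq:plan}, the chain never leaves $S_\tau$, and $\mu\supt Q\supt=\mu\supt$.\footnote{If $x\supt=0$, the original paper specifies no dispatch rule for type $\tau$. We then take $S_\tau=\{\tau\}$ and $Q\supt_{\tau\tau}=\mu\supt_\tau=1$, so that a driver treated as type $\tau$ is dispatched to stay at $\tau$. Offering her no paid dispatch would only remove one of her options. In all cases $\mu_i\supt=0$ for $i\notin S_\tau$.} A driver who reports $\tau$ and joins the platform starts at a location drawn from $\mu\supt$. This is the random initialization used in the original definition of the penalties and in the original proof.

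\begin{definition}
A plan, together with payments $c_{ij}\supt\geq0$ for dispatches, is a \emph{steady-state equilibrium} if, when types are known, (i) no driver gains by declining, and (ii) every participating driver has expected lifetime utility at least $w$, with equality if her type is in excess supply. The \emph{first-best revenue} is the largest per-period value of fares minus payments in such an equilibrium.
\end{definition}

\section{Incentive Compatibility of PARM}\label{sec:ic}

We first define the mechanism, then extract three inequalities from its penalty system, and finally use them to rule out all deviations.

\subsection{Defining PARM}

We call the type that the platform currently attributes to a driver her \emph{label}.

\begin{definition}[\citealp{RKMP}]\label{def:parm}
PARM operates as follows.
\begin{enumerate}[1.]
\item Each driver reports a type, which becomes her label.
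\item Given the reported supplies, PARM chooses a plan that maximizes\footnote{Like the original paper, we take the maxima in the definitions of PARM and of first-best revenue to be attained. For uniform $F$ this follows from compactness. Section~\ref{sec:ic} makes no use of optimality.}
\begin{equation}\label{eq:obj}
 \obj\triangleq\sum_{i,j,\tau}p_{ij}f_{ij}\supt-W\sum_\tau x\supt+I\sum_\tau x_\tau\supt
\end{equation}
subject to
\begin{equation}\label{eq:ic}
 x_i\supt\leq x_\tau\supt\qquad\text{for all } i,\tau\in L.
\end{equation}
A driver with label $\tau$ who serves at $i$ is paid $c_{ij}\supt=W-I\one{i=\tau}$.
\item A driver who declines and moves to $j$ is given label $j$. If she reported $\tau$, then in the first period in which her label changes she pays
\[
 P_\tau\triangleq\max\Big\{0,\ \max_{k\in L}P^{k\to\tau}\Big\}.
\]
She pays no other penalty. The number $P^{k\to\tau}$ and the vector $\pi=\pi^{k\to\tau}\in\mathbb{R}^{S_\tau}$ solve
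\begin{equation}\label{eq:system}
\begin{aligned}
 \pi_i&=I\one{i=k}+W+\delta\,(Q\supt\pi)_i\qquad (i\in S_\tau,\ i\neq\tau),\\
 \pi_\tau&=I\one{\tau=k}+\delta w-P^{k\to\tau},\\
 \mu\supt\pi&=w.
\end{aligned}
\end{equation}
\end{enumerate}
\end{definition}

Constraint \eqref{eq:ic} gives $\tau\in S_\tau$. Hence a driver with label $\tau$ is always located in $S_\tau$, whatever she has done before.

\subsection{Alternate Form of the Penalty System}

System \eqref{eq:system} describes a driver of type $k$ who serves until she reaches $\tau$ and then pays to correct her label. It contains no equation for serving at $\tau$. Stationarity supplies one.

\begin{lemma}\label{lem:key}
Fix a plan satisfying \eqref{eq:ic} and any $k,\tau\in L$. System \eqref{eq:system} has a unique solution, and the vector $u\triangleq\pi^{k\to\tau}-w$ satisfies, for all $i\in S_\tau$:
\begin{enumerate}[(i)]
\item $u_i\geq I\one{i=k}-I\one{i=\tau}+\delta\,(Q\supt u)_i$;
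\item $u_\tau\leq u_i$ and $u_\tau\leq0$;
\item $u_i\geq I\one{i=k}-W-P_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the superscript $(\tau)$. Since $\mu Q=\mu$, every vector $u$ has $\mu(u-\delta Qu)=(1-\delta)\mu u$. As $W+\delta w=w$, the first and last lines of \eqref{eq:system} therefore say exactly that $u-\delta Qu$ equals $I\one{i=k}$ at each $i\neq\tau$ and has $\mu$-mean zero. The mean determines the entry at $\tau$, so these lines are equivalent to
\begin{equation}\label{eq:key}
 u=r+\delta Qu,\qquad\text{where } r_i\triangleq I\one{i=k}-I\,\frac{\mu_k}{\mu_\tau}\,\one{i=\tau}.
\end{equation}
This has the unique solution $u=\sum_{t\geq0}\delta^tQ^tr$, and the middle line of \eqref{eq:system} then determines $P^{k\to\tau}$. Part (i) follows from \eqref{eq:key}, because $\mu_k\leq\mu_\tau$ by \eqref{eq:ic}.

Let $m$ be the least entry of $u$. Since $\mu u=0$, we have $m\leq0$. For $i\neq\tau$, \eqref{eq:key} gives
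\begin{equation}\label{eq:min}
 u_i\geq I\one{i=k}+\delta m.
\end{equation}
If $m<0$, these entries exceed $m$, so $u_\tau=m$. If $m=0$, then $\mu u=0$ forces $u=0$. This proves (ii).

The middle line of \eqref{eq:system} gives $m=u_\tau\geq I\one{\tau=k}-W-P_\tau$, which is (iii) for $i=\tau$. For $i\neq\tau$, substitute $\delta m\geq m\geq-W-P_\tau$ into \eqref{eq:min}.
\end{proof}

\subsection{Ruling Out Deviations}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, truthful reporting and always serving form an ex post Nash equilibrium of PARM. More precisely, fix any plan satisfying \eqref{eq:ic}, with PARM's payments and penalties, and suppose that the other drivers always serve. A driver who reports truthfully and always serves obtains utility $w$. No report, followed by any randomized and history-dependent strategy, gives her more than $w$ in expectation.
\end{theorem}

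\begin{proof}
A single driver has mass zero and affects neither the plan nor the flows, so it suffices to prove the second statement. Let her true type be $k$. Call her utility in a period, minus $W$, her \emph{gain} $g$, so that her lifetime utility is $w+\sum_t\delta^tg_t$. Truthful service has gain $0$ in every period, and staying off the platform also yields $w$.

Now let her join with any report and follow any strategy. When she is at $i$ with label $\ell$, write $u=\pi^{k\to\ell}-w$ and $Q=Q^{(\ell)}$, and define her \emph{potential} by
\[
 \Phi\triangleq u_i+b,\qquad\text{where } b\triangleq
 \begin{cases}0&\text{if her label has never changed,}\\ -u_\ell&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:key}(ii), $b\geq0$. Declining makes her label equal to her new location, so it takes her to potential $0$ if her label changes now or has changed before. Writing $\Phi'$ for the next period's potential, we claim that every action satisfies
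\begin{equation}\label{eq:step}
 g+\delta\,\E[\Phi']\leq\Phi .
\end{equation}
\begin{itemize}
\item \emph{She serves.} Then $g=I\one{i=k}-I\one{i=\ell}$ and $\E[\Phi']=(Qu)_i+b$. So \eqref{eq:step} follows from Lemma~\ref{lem:key}(i) and $\delta b\leq b$.
\item \emph{She declines, and this is her first change of label.} Then $g=I\one{i=k}-W-P_\ell$, $\Phi=u_i$ and $\Phi'=0$. So \eqref{eq:step} is Lemma~\ref{lem:key}(iii).
\item \emph{She declines in any other way.} Either her label has never changed and she moves to $\ell$, or it has changed before and $\Phi'=0$. In both cases $\Phi'=u_\ell+b$, which is at most $(Qu)_i+b$ by Lemma~\ref{lem:key}(ii). Her gain $I\one{i=k}-W$ is less than the gain from serving, since $I<W$. So \eqref{eq:step} follows from the first case.
\end{itemize}
Multiply \eqref{eq:step} for period $t$ by $\delta^t$, take expectations, and sum over $t$. Since $g$ and $\Phi$ are bounded, the sum telescopes to
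\[
 \E\sum_{t\geq0}\delta^tg_t\leq\E[\Phi_0].
\]
If she reported $\tau$, then $\E[\Phi_0]=\mu\supt\pi^{k\to\tau}-w=0$ by the last line of \eqref{eq:system}.
\end{proof}

The bound holds whichever reports produced the plan. It therefore includes Theorem~1 of \citet{RKMP}, which says that truthful reporting is dominant when all drivers always serve. Appendix~\ref{app:example} computes the potential in a small example.

\section{Cases with Zero Penalties and First-Best Revenue}\label{sec:fb}

We now recover Theorems~3 and~4 of \citet{RKMP} for every discount factor. In both settings we show that PARM's own penalties are zero, so that incentive compatibility without penalties follows from Theorem~\ref{thm:main} with no further analysis of strategies. The tool is an exact formula, obtained by running \eqref{eq:key} over one excursion from $\tau$.

\begin{lemma}\label{lem:penalty}
Fix a plan satisfying \eqref{eq:ic}, and suppose that the chain $Q\supt$ can reach $\tau$ from every location in $S_\tau$. Let $(X_t)$ be this chain started at $\tau$, and let $T\geq1$ be the time of its first return. Then $P^{\tau\to\tau}=I-W$, and for $k\neq\tau$,
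\begin{equation}\label{eq:penalty}
 P^{k\to\tau}=I\cdot\frac{\E\sum_{t=1}^{T-1}(1-\delta^t)\one{X_t=k}}{\E[1-\delta^T]}-W.
\end{equation}
In particular, $P_\tau=0$ if the fraction is at most $1$ for every $k\neq\tau$.
\end{lemma}

\begin{theorem}\label{thm:supply}
Let $\delta\in(0,1)$, and let the supply of every type be unlimited. Then every plan that PARM may choose earns first-best revenue and has $P_\tau=0$ for all $\tau$.
\end{theorem}

Briefly, a cycle of trips is cheapest when it is driven by a type whose preferred location lies on it. An excursion from $\tau$ then visits $k$ at most once, which bounds the fraction in \eqref{eq:penalty} by $1$.

\begin{definition}
Demand is \emph{symmetric} if all the $\theta_i$ are equal and all the $\alpha_{ij}$ are equal.
\end{definition}

\begin{theorem}\label{thm:symmetric}
Let $\delta\in(0,1)$, let demand be symmetric, and let $F$ be uniform on $[0,1]$. Then, for any supplies, PARM can choose a plan that earns first-best revenue and has $P_\tau=0$ for all $\tau$.
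\end{theorem}

Uniform values are also assumed in the original proof (see Section~3.1 and the proof of Lemma~4 in \citealp{RKMP}). Here some optimal plan sends a driver with label $\tau$, wherever she is, to $\tau$ with at least the probability that it sends her to $k$. This bounds the fraction in \eqref{eq:penalty} term by term.

\section{Discussion}

PARM's penalties are calibrated against a single deviation, and equation \eqref{eq:key} explains why they deter all the others. From every starting location, that deviation is worth exactly as much as serving forever with a pay cut of $I\mu_k/\mu_\tau$ at the reported location. The actual cut is $I$, and constraint \eqref{eq:ic} says that this is at least as large. Moreover, the potential is lowest at the location that matches the driver's label. Declining always leaves her at such a location, which is why only the first change of label needs a penalty.

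The proof of Theorem~\ref{thm:main} uses nothing about the plan except flow balance and \eqref{eq:ic}. It therefore applies unchanged if the platform selects its plan by another objective, such as welfare, under the same constraints.

\appendix

\section{Proofs}\label{app:proofs}

This appendix proves the results of Section~\ref{sec:fb}. We use one textbook fact, the \emph{cycle formula} \citep[Theorems~1.7.5 and~1.7.6]{Norris}: if a finite irreducible Markov chain with stationary distribution $\mu$ starts at $\tau$ and first returns at time $T$, then
\begin{equation}\label{eq:cycle}
 \frac{\mu_k}{\mu_\tau}=\E\sum_{t=1}^{T-1}\one{X_t=k}\qquad(k\neq\tau).
\end{equation}
It applies to $Q\supt$ whenever $\tau$ can be reached from all of $S_\tau$. Indeed, every state of $S_\tau$ has positive stationary mass and so is recurrent, and the chain is then irreducible. For $k\notin S_\tau$, both sides of \eqref{eq:cycle} vanish.

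\subsection{Proof of Lemma~\ref{lem:penalty}}

\begin{proof}
If $k=\tau$, then $r=0$ in \eqref{eq:key}, so $u=0$ and \eqref{eq:system} gives $P^{\tau\to\tau}=I-W$. Let $k\neq\tau$. By \eqref{eq:key}, $u_\tau=\E\sum_{t\geq0}\delta^tr_{X_t}$. The chain starts afresh at time $T$, so
\[
 u_\tau=-I\,\frac{\mu_k}{\mu_\tau}+I\,\E\sum_{t=1}^{T-1}\delta^t\one{X_t=k}+\E[\delta^T]\,u_\tau .
\]
Substitute \eqref{eq:cycle} and solve for $u_\tau$. Since $P^{k\to\tau}=-u_\tau-W$ by \eqref{eq:system}, this gives \eqref{eq:penalty}. The last assertion follows from $I<W$.
\end{proof}

\subsection{First-Best Revenue}

The next fact is part of Lemma~1 of \citet{RKMP}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:fb}
With PARM's payments, every plan is a steady-state equilibrium with revenue $\obj$. The first-best revenue is the maximum of $\obj$ over all plans, without constraint \eqref{eq:ic}.
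\end{lemma}

\begin{proof}
With PARM's payments, a driver of known type receives utility $W$ in each period of service and at most $I<W$ in any other period. This gives both equilibrium conditions, and fares minus payments equal \eqref{eq:obj}.

Conversely, take any steady-state equilibrium, and let $C\supt$ be its total payment per period to type $\tau$. By stationarity, the total lifetime utility of the participating drivers of that type is $(C\supt+Ix_\tau\supt)/(1-\delta)$. This must be at least $wx\supt$, so $C\supt\geq Wx\supt-Ix_\tau\supt$. Revenue is therefore at most $\obj$.
\end{proof}

Below, a \emph{maximizer} is a plan that maximizes $\obj$ without constraint \eqref{eq:ic}, and $H\triangleq\sum_\tau x_\tau\supt$.

\subsection{Proof of Theorem~\ref{thm:supply}}

\begin{proof}
Fix the prices of some maximizer. The maximizers with these prices form a compact set, since each unit of drivers costs at least $W-I>0$. Choose one with the largest $H$.

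Suppose that $z\supt$ is positive along a simple directed cycle, possibly a loop, that avoids $\tau$. Pick a location $j$ on the cycle, and transfer a small amount $\varepsilon$ of flow along the cycle from type $\tau$ to type $j$, keeping the same riders. Supply is unlimited, so the result is a plan. It has the same fares and the same total mass of drivers, and $H$ has risen by $\varepsilon$. This contradicts our choice.

Hence the chain $Q\supt$ cannot repeat a location without passing through $\tau$. It follows that the chain reaches $\tau$ from all of $S_\tau$, and that an excursion from $\tau$ visits each $k\neq\tau$ at most once. By \eqref{eq:cycle}, the plan satisfies \eqref{eq:ic}. Thus every plan that PARM may choose is a maximizer, and earns first-best revenue by Lemma~\ref{lem:fb}.

Consider any such plan. If $I=0$, then $u=0$ in \eqref{eq:key} and every $P^{k\to\tau}$ equals $-W$. If $I>0$, the transfer above would strictly increase $\obj$, so this plan too has no cycle of type $\tau$ that avoids $\tau$. The sum in the numerator of \eqref{eq:penalty} then has at most one nonzero term, and that term is less than $1-\delta^T$. Lemma~\ref{lem:penalty} gives $P_\tau=0$.
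\end{proof}

\subsection{Proof of Theorem~\ref{thm:symmetric}}

\begin{proof}
Every route has the same potential demand $d=\theta_i\alpha_{ij}$. If $d=0$, the plan with no drivers is optimal and has zero penalties, so let $d>0$. A route carrying $q_{ij}\triangleq\sum_\tau f_{ij}\supt\in[0,d]$ riders collects fares $R(q_{ij})$, where $R(q)=q(1-q/d)$ is strictly concave. We may thus identify plans with their flows. The maximizers form a compact set, and we choose one with the largest $H$.

Reversing all flows preserves $x$ and $\obj$. Averaging the plan with its reversal preserves $x$ and, by concavity, does not lower $\obj$. So we may assume that all the matrices $f\supt$ and $y\supt$ are symmetric. Then $y=0$, since deleting $y$ would preserve flow balance and save at least $W-I$ per unit. We claim that
\begin{equation}\label{eq:dom}
 f_{jk}\supt\leq f_{j\tau}\supt\qquad\text{for all } j,k,\tau\in L.
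\end{equation}
Suppose that this fails for some $j,k,\tau$, necessarily with $k\neq\tau$. Let $E_{ij}$ denote the matrix with a $1$ in position $(i,j)$ and zeros elsewhere, and set
\[
 \Delta\triangleq E_{j\tau}+E_{\tau j}-E_{jk}-E_{kj}.
\]
This matrix is symmetric. Its row $\tau$ sums to $1$, its row $k$ sums to $-1$, and its other rows sum to $0$, also when $j\in\{k,\tau\}$. Add $\varepsilon\Delta$ to $f\supt$ for a small $\varepsilon>0$. This preserves nonnegativity, flow balance and $x\supt$, and it raises $H$ by $\varepsilon$. There are two cases.
\begin{enumerate}[1.]
\item If $q_{j\tau}<q_{jk}$, the result is a plan for small $\varepsilon$. Total fares have derivative $2R'(q_{j\tau})-2R'(q_{jk})>0$ at $\varepsilon=0$, which contradicts optimality.
\item Otherwise $q_{j\tau}\geq q_{jk}\geq f_{jk}\supt>f_{j\tau}\supt$, so $f_{j\tau}^{(\sigma)}>0$ for some $\sigma\neq\tau$. Subtract $\varepsilon\Delta$ from $f^{(\sigma)}$ as well. This restores every $q_{ij}$, preserves $x^{(\sigma)}$, and does not lower $x_\sigma^{(\sigma)}$. We obtain a plan with the same fares, the same mass of each type, and larger $H$, which contradicts our choice.
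\end{enumerate}

Summing \eqref{eq:dom} over $j$ gives \eqref{eq:ic}. So PARM can choose this plan, and it earns first-best revenue by Lemma~\ref{lem:fb}.

Inequality \eqref{eq:dom} also gives $Q_{jk}\supt\leq Q_{j\tau}\supt$ for all $j\in S_\tau$. In particular $Q_{j\tau}\supt\geq1/n$, so Lemma~\ref{lem:penalty} applies. For $t\geq1$ and $k\neq\tau$, conditioning on $X_0,\dots,X_{t-1}$ yields
\[
 \Pr[T\geq t,\ X_t=k]\leq\Pr[T\geq t,\ X_t=\tau]=\Pr[T=t].
\]
Multiplying by $1-\delta^t$ and summing over $t$ shows that the fraction in \eqref{eq:penalty} is at most $1$. Hence $P_\tau=0$.
\end{proof}

\section{The Potential in an Example}\label{app:example}

Consider the example in Appendix~B of \citet{RKMP}, with locations $0$ and $1$, $\delta=0.99$, $W=0.4$ and $I=0.08$. No dispatch changes a driver's location, and drivers with label $0$ are distributed as $\mu^{(0)}=(34/59,\,25/59)$. For a driver of type $1$ who reports $0$, equation \eqref{eq:key} gives
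\[
 u_1=\frac{I}{1-\delta}=8,\qquad u_0=-\frac{25}{34}\cdot8=-\frac{100}{17},\qquad P^{1\to0}=\frac{100}{17}-0.4\approx5.48 .
\]
If she starts at location $1$, she gains $8$ by serving forever. If she starts at location $0$, inequality \eqref{eq:step} shows that she loses at least $100/17$ whatever she does. Averaged over $\mu^{(0)}$, these amounts cancel. The example also shows why the model's timing is needed for Theorem~\ref{thm:main}: a driver who knew that she would start at location $1$ would profit from the misreport.

\end{document}
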